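# The $1/r^2$ Lower Bound for Quantized Frame Expansions in $\mathbb{R}^N$: A Proof Along Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goyal, Vetterli, and Thao showed that no reconstruction from uniformly quantized frame coefficients has mean-squared error (MSE) decaying faster than $1/r^2$ in the redundancy $r$. The source is assumed to have a density of bounded support, and the ratios of frame vector norms to stepsizes are assumed to be bounded. Their proof combines a count of the cells of a hyperplane partition with Zador's theorem. Here the same statement is proven with neither ingredient: the estimate takes only $O(r)$ values on each line through the support, and Fubini's theorem gives the bound. The argument applies to every such density and every redundancy, though its coefficient can be smaller than the one given by counting cells. Short proofs are also included for the two companion results of the same paper: the $O(1/r^2)$ error of consistent reconstruction of a fixed periodic bandlimited signal of sufficient amplitude, and the asymptotic tightness of uniformly random unit-norm frames.**

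***Index Terms*—Consistent reconstruction, frames, MSE bounds, oversampling, scalar quantization.**

## I. Introduction

Taking many coarse measurements of a signal is a common substitute for taking a few precise ones. Suppose that $x\in\mathbb{R}^N$ is measured through its inner products with $M$ vectors, and that each inner product is rounded separately. How quickly can the error in estimating $x$ fall as the redundancy $r=M/N$ grows?

The central result of Goyal, Vetterli, and Thao [1, Proposition 2] gives a limit. If $x$ has a density of bounded support and the resolution of the individual measurements stays bounded, then every reconstruction method has MSE at least $b/r^2$. Their proof builds on [2] and has two steps. It bounds the number of cells into which the quantization thresholds cut the support, and it converts that number into a distortion bound by Zador's theorem [3]. Later accounts, which treat worst-case error, replace the second step by a comparison of volumes [4, Sec. 2.2.2], [5, Sec. 7]. This is the simplest earlier route known to us, and it still needs the cell count in $N$ dimensions.

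In Section II we show that the count can be dropped. The only combinatorial fact required is that $n$ cuts divide a segment into at most $n+1$ pieces. The complete proof, in Appendix I-A, uses nothing else beyond Fubini's theorem and the integrability of the density.

Section III treats the two results that accompany the lower bound in [1], namely its Proposition 3 and Theorem 1. The ideas used there are known, and the purpose is to make these proofs short and self-contained as well.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\operatorname{vol}$ is Lebesgue measure on $\mathbb{R}^N$. A density is a nonnegative function with Lebesgue integral one. It need not be bounded or continuous. The MSE of an estimate $\hat x$ is $E\|x-\hat x\|^2$.

## II. Arbitrary Reconstruction

Section II-A fixes the setting and states the lower bound. Section II-B relates the proof to earlier work and examines its hypotheses and its coefficient.

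### A. The Lower Bound

*1) Definitions:* A *frame* is a family $\{\varphi_i\}_{i=1}^M$ that spans $\mathbb{R}^N$. We write $F$ for the matrix with rows $\varphi_i^T$. A *uniform quantizer* with stepsize $\Delta$ and offset $a$ reports which of the intervals $[a+k\Delta,\,a+(k+1)\Delta)$, $k\in\mathbb{Z}$, contains its input. The endpoints of these intervals are its *thresholds*.

Given uniform quantizers $q_i$ with stepsizes $\Delta_i$ and arbitrary offsets, the *quantized frame expansion* of $x$ is

$$\hat y=\big(q_1(\langle x,\varphi_1\rangle),\ \dots,\ q_M(\langle x,\varphi_M\rangle)\big).$$

A *reconstruction algorithm* is any map from $\hat y$ to an estimate $\hat x\in\mathbb{R}^N$. The estimate is *consistent* if its own quantized frame expansion is $\hat y$.

We use one property of a source $x$ with density $p$. There is a $\delta>0$, depending only on $p$, such that for all measurable $A$,

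$$\operatorname{vol}(A)\le\delta\quad\Longrightarrow\quad P(x\in A)\le\tfrac12. \tag{1}$$

Indeed, choose $T>0$ with $\int_{\{p>T\}}p\le 1/4$. Then $P(x\in A)\le 1/4+T\operatorname{vol}(A)$, so $\delta=1/(4T)$ will do.

*2) Statement:* The following is [1, Proposition 2], with an explicit coefficient.

*Theorem 1. MSE Lower Bound:* Let $x$ have a density $p$ supported on a bounded set $\mathcal B\subset\mathbb{R}^N$ of diameter $D$, and let $\delta$ satisfy (1). For every $M$, every quantized frame expansion with

$$\max_{1\le i\le M}\|\varphi_i\|/\Delta_i\le d_0,$$

and every reconstruction algorithm,

$$\mathrm{MSE}\ \ge\ \frac{b}{r^2},\qquad b=\frac{\delta^2}{8N^2D^{2N-2}(Dd_0+2)^2}. \tag{2}$$

In particular, $b$ is positive and depends only on $N$, $p$, $D$, and $d_0$.

*Proof:* See Appendix I-A. □

### B. Discussion

*1) Relationship to Other Arguments:* Counting arguments cover the well-reconstructed inputs by $O(M^N)$ balls of radius $\varepsilon$, and the work lies in obtaining the exponent $N$. That exponent disappears again when one solves for $\varepsilon$. On a line, the cover consists of $O(M)$ intervals, and the exponent never appears.

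One-dimensional reductions have been used in related problems. Rangan and Goyal [6] proved a lower bound of order $1/M^2$ for estimation in independent uniform noise. In that model, Powell and Whitehouse [7, Proposition 3.1] bound the worst consistent estimate from below by looking in one fixed direction. The device of counting pieces on parallel lines and then integrating appears in Telgarsky's lower bounds for neural networks [8, Sec. 3.4], where it is compared to earlier work of Vitushkin. The contribution here is the observation that this device proves Theorem 1 outright.

*2) Hypotheses:* The statement in [1] makes an exception for degenerate sources that can be reconstructed exactly. Theorem 1 shows that no density falls under this exception.

The conclusion also extends to any distribution with a nonzero absolutely continuous part, even one with point masses or unbounded support. Such a distribution dominates $\theta$ times a density of bounded support for some $\theta>0$. Its MSE is therefore at least $\theta b/r^2$, with $b$ taken from that density.

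Some assumption on the source is necessary. Let $N=1$, and let $x=2^{-k}$ with probability $2^{-k}$ for $k\ge1$. With $\varphi_i=\Delta_i=1$ and offsets $2^{-i}$, the first $M$ values are identified exactly, and an MSE below $4^{-M}$ is attainable.

*3) The Coefficient:* The coefficient in (2) is not optimized, and in high dimension it can be much smaller than the one derived in [1, Appendix I-C]. For a particular source one can do better by using all $N$ coordinate directions. We illustrate this with the uniform source on a cube, which was used in the frame simulations of [1].

*Corollary 1:* If the source in Theorem 1 is uniform on a cube of side $L$, then

$$\mathrm{MSE}\ \ge\ \frac{1}{12\,r^2\,\big(d_0+2\sqrt N/L\big)^2}. \tag{3}$$

*Proof:* See Appendix I-B. □

For fine quantization, meaning $Ld_0\gg\sqrt N$, the right side is close to $1/(12\,r^2d_0^2)$, with no further dependence on the dimension.

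## III. Two Families of Frames

### A. Oversampled Periodic Signals

Let $W=\lfloor N/2\rfloor$. Consider the $N$ functions

$$\sqrt2\cos 2\pi kt,\quad \sqrt2\sin 2\pi kt,\qquad k=1,\dots,W,$$

preceded by the constant $1$ when $N$ is odd. They are orthonormal on the circle $\mathbb{R}/\mathbb{Z}$. Let $x_c(t)$ be their linear combination with coefficient vector $x$. For $M>2W$, the $M$ samples $x_c(m/M)$ form a frame expansion of $x$.

The standard deviation of $x_c$ over a period is

$$\sigma(x)=\begin{cases}\|(x_2,\dots,x_N)\|,&N\text{ odd},\\ \|x\|,&N\text{ even}.\end{cases}$$

With this notation, the odd and even cases of [1, Proposition 3] become one statement.

*Theorem 2. Upper Bound for Consistent Estimates:* Fix a uniform quantizer with stepsize $\Delta$, and fix $x\in\mathbb{R}^N$ with $\sigma(x)>(W+1)\Delta/2$. There is a constant $c$ such that, for all sufficiently large $M$, every estimate $\hat x$ consistent with the quantized samples of $x_c$ satisfies

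$$\|x-\hat x\|^2\le c/r^2.$$

*Proof:* See Appendix I-C. □

The use of threshold crossings as approximate samples is due to Thao and Vetterli [9], and the passage from power to crossings is from [1]. The proof in [1] quotes the error bound of [9]. Ours obtains it from the intermediate value theorem and compactness.

### B. Random Frames

Let $\|\cdot\|_{\mathrm F}$ denote the Frobenius norm.

*Theorem 3. Asymptotic Tightness:* If $\varphi_1,\dots,\varphi_M$ are independent and uniform on the unit sphere of $\mathbb{R}^N$, then

$$E\left\|\frac1M F^TF-\frac1N I_N\right\|_{\mathrm F}^2=\frac1M\left(1-\frac1N\right). \tag{4}$$

Hence every entry of $F^TF/M$ converges in mean square to the corresponding entry of $I_N/N$ as $M\to\infty$.

*Proof:* See Appendix I-D. □

The convergence is [1, Theorem 1], which was proven with integrals in spherical coordinates. Identity (4) is due to Ehler [10, Corollary 3.21], who computed it entry by entry. We read it off from the frame potential of Benedetto and Fickus [11].

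## IV. Conclusions

For a source with a density and measurements of bounded resolution, the $1/r^2$ lower bound is a one-dimensional fact. Along a line, the numbers of threshold crossings of the $M$ coefficients simply add. Thus even a decoder that is told $N-1$ coordinates of the source cannot attain an MSE of smaller order. The geometry of the full partition and high-resolution quantization theory can affect the coefficient, but neither is needed to prove the bound.

## Appendix I
## Proofs

### A. Theorem 1

We may take $\mathcal B$ to be closed. A line parallel to the first axis meets $\mathcal B$ within a segment of length at most $D$. Along this segment, $\langle x,\varphi_i\rangle$ is monotone and varies by at most $D\|\varphi_i\|\le Dd_0\Delta_i$. Its quantized value therefore changes at most $Dd_0+1$ times. Adding over $i$, the number of values that $\hat y$, and hence $\hat x$, takes on the segment is at most

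$$1+M(Dd_0+1)\ \le\ K,\qquad K=M(Dd_0+2).$$

Let $A=\{x\in\mathcal B:\|x-\hat x\|<\varepsilon\}$. This set is measurable, because $\hat x$ is constant on each of countably many Borel cells. On each of the lines above, $A$ is covered by at most $K$ intervals of length $2\varepsilon$, one for each value of $\hat x$. Since $\mathcal B$ lies in an axis-parallel cube of side $D$, Fubini's theorem gives

$$\operatorname{vol}(A)\le 2\varepsilon K D^{N-1}.$$

Take $\varepsilon=\delta/(2KD^{N-1})$. By (1), $P(x\in A)\le1/2$, so $\mathrm{MSE}\ge\varepsilon^2/2$. With $M=rN$, this is (2). □

### B. Corollary 1

Choose the axes parallel to the edges of the cube. On a line parallel to the $j$th axis, the argument of Appendix I-A shows that $\hat x$ takes at most

$$K_j=1+M+L\sum_{i=1}^M\frac{|(\varphi_i)_j|}{\Delta_i}$$

values in the cube. Hence $P(|x_j-\hat x_j|<\varepsilon)\le 2\varepsilon K_j/L$, and

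$$E(x_j-\hat x_j)^2\ \ge\ \int_0^{L/(2K_j)}2\varepsilon\left(1-\frac{2\varepsilon K_j}{L}\right)d\varepsilon=\frac{L^2}{12K_j^2}.$$

Because $\sum_j|(\varphi_i)_j|\le\sqrt N\|\varphi_i\|$, the average of the $K_j$ is at most $M(2+Ld_0/\sqrt N)$. Summing over $j$ and using the convexity of $t\mapsto t^{-2}$ gives

$$\mathrm{MSE}\ \ge\ \frac{NL^2}{12M^2(2+Ld_0/\sqrt N)^2},$$

which is (3). □

### C. Theorem 2

Write $f=x_c$, $g=\hat x_c$, and $\Lambda=\max|f'|$. We find $2W+2$ separated points at which $|f-g|\le\Lambda/M$.

The standard deviation of a function is at most half the length of its range, so $\max f-\min f>(W+1)\Delta$. There are therefore thresholds $\tau_0<\dots<\tau_W$ and an $\eta\in(0,\Delta/2)$ such that all the levels $\tau_j\pm\eta$ lie strictly between $\min f$ and $\max f$.

A minimum point and a maximum point of $f$ split the circle into two arcs. Follow each arc from the minimum, and keep the portion between the first visit to $\tau_j-\eta$ and the first visit to $\tau_j+\eta$, for each $j$. This gives disjoint closed arcs $J_1,\dots,J_{2W+2}$ that do not depend on $M$.

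Let $M>\Lambda/\eta$. Each $J_k$ has length at least $2\eta/\Lambda>2/M$. Its first and last sampling points are within $1/M$ of its ends, so the values of $f$ there lie strictly on opposite sides of a threshold. Thus $J_k$ contains two adjacent sampling points with different quantized values.

Let $\tau$ be a threshold separating the two quantization intervals in question. By consistency and the intermediate value theorem, both $f$ and $g$ take the value $\tau$ on the closed arc between these adjacent points, say $g(s_k)=\tau=f(s_k')$. Then $s_k\in J_k$ and

$$|f(s_k)-g(s_k)|=|f(s_k)-f(s_k')|\le\Lambda/M. \tag{5}$$

Let $\gamma$ be the minimum of $\max_k|z_c(t_k)|$ over all unit vectors $z\in\mathbb{R}^N$ and all choices of $t_k\in J_k$. It is attained by compactness and does not depend on $M$. It is positive because a nonzero trigonometric polynomial of degree at most $W$ has at most $2W$ zeros on the circle. By homogeneity and (5), $\gamma\|x-\hat x\|\le\Lambda/M$. The theorem follows with $c=(\Lambda/(\gamma N))^2$. □

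### D. Theorem 3

By rotation invariance, $E\langle\varphi_k,u\rangle^2$ is the same for all unit vectors $u$. Summing over an orthonormal basis shows that it equals $1/N$. Independence then gives $E\langle\varphi_k,\varphi_\ell\rangle^2=1/N$ for $k\ne\ell$.

The matrix $S=F^TF/M$ has trace one, so

$$\left\|S-\frac1N I_N\right\|_{\mathrm F}^2=\operatorname{tr}(S^2)-\frac1N=\frac1{M^2}\sum_{k,\ell}\langle\varphi_k,\varphi_\ell\rangle^2-\frac1N.$$

The double sum, which is the frame potential, has expectation $M+M(M-1)/N$. This yields (4). □
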